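# Unavoidable Likelihood Displacement: Sharp Bounds Within and Beyond the Differential Information Power-Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) often lowers the likelihood of the responses it is trained to prefer. Won et al. (2025) ruled this out in one regime of their Differential Information framework, and proposed an optimizer meant to prevent it while still reducing the DPO loss. We determine how far such guarantees can go by computing the least displacement of *any* policy whose population loss is within $\varepsilon$ of optimal. First, when chosen and rejected responses are independent, as their theory assumes, the worst case is asymptotically $\beta^{-1}\log(1/\varepsilon)$, and their threshold $\beta\ge1$ is sharp. Second, when the pair is the best and worst of $k$ samples, as in their experiments, it is $\beta^{-1}(c_k/\varepsilon)^{1/(k-1)}$ with an explicit constant, attained by policies of best-of-$N$ form. For $k=2$ we obtain the entire small-$\beta$ trade-off curve. Finally, we prove that no labeling of two samples, however noisy or intransitive, is asymptotically worse than a noiseless ranking. The sharp worst-case displacement is $\zeta(2)/(4\beta\varepsilon)$. The main step is a dimension-free theorem: rewards of range $R$ always come within $\zeta(2)/R$ of the optimal Bradley-Terry loss, and this constant is best possible.

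## 1 Introduction

DPO (Rafailov et al., 2023) aligns a language model by applying a logistic loss to its log-ratio against a reference policy. During training, the average log-likelihood of the chosen responses often falls. This is called *log-likelihood displacement* (LLD).

Won et al. (2025) study LLD through the Differential Information Distribution (DID), the normalized ratio of two policies. They assume that chosen and rejected responses are drawn independently, so that the DPO optimum obeys a DID power-law. They deduce that the optimum has no displacement if the reference generates the rejected responses and $\beta\ge1$. For a reference fitted to the chosen responses, they propose DPO-PG, which aims to remove LLD while reducing the loss about as much as DPO does.

We ask how much displacement a given loss *requires*. Earlier analyses show that particular optimizers, or particular minimizers, displace likelihood (Appendix B). We minimize over all policies, so our lower bounds apply to every optimizer, regularizer and architecture. The answer depends strongly on how responses are paired.

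In Section 3, we solve the independent model. Truncating the DID power-law costs only logarithmic displacement, and this is optimal.

In Section 4, we consider pairs selected from $k$ samples of one generator. The Magpie-G27 dataset of Won et al. is built this way, with $k=5$. The required displacement becomes polynomial in $1/\varepsilon$, for every $\beta$ and every standard reference.

In Section 5, we prove a matching upper bound for arbitrary judges of two samples, using a monotonicity property of Bradley-Terry fits.

**Table 1.** Leading term of the unavoidable displacement as the excess loss $\varepsilon\to0$.

| Preference data | Displacement |
|---|---|
| Independent, $\pi_{\rm ref}=\pi_w$, worst case | $\beta^{-1}\log(1/\varepsilon)$ |
| Independent, $\pi_{\rm ref}=\pi_\ell$, $\beta<1$, worst case | $(\beta^{-1}-1)\log(1/\varepsilon)$ |
| Best and worst of $k$ samples | $\beta^{-1}(c_k/\varepsilon)^{1/(k-1)}$ |
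| Two samples, worst case over all judges | $\zeta(2)/(4\beta\varepsilon)$ |

## 2 Preliminaries

Let $\mathcal Y$ be a finite response space, and let all policies have full support. A dataset $\mathcal D$ is a distribution of pairs $(y_w,y_\ell)$ with marginals $\pi_w,\pi_\ell$. Write $\sigma$ for the sigmoid and $\phi(s)=\log(1+e^{-s})$, so that $\phi''=\sigma'$. We use $\zeta(2)=\sum_{n\ge1}n^{-2}$ and $\eta(k)=\sum_{n\ge1}(-1)^{n-1}n^{-k}$.

**Loss and displacement.** For a reward $r$, let
$$\mathcal L(r)=\mathbb E_{\mathcal D}\,\phi\big(r(y_w)-r(y_\ell)\big),\qquad \mathcal L^*=\inf_r\mathcal L(r).$$
The DPO loss $\mathcal L(\pi)$ is the loss of the reward $\beta\log(\pi/\pi_{\rm ref})$.

**Definition 2.1 (Unavoidable Displacement).** Let
$$\mathrm{LLD}(\pi)=\mathbb E_{\pi_w}\log\frac{\pi_{\rm ref}}{\pi},\qquad \mathrm{LLD}^*(\varepsilon)=\inf\{\mathrm{LLD}(\pi):\mathcal L(\pi)\le\mathcal L^*+\varepsilon\}.$$

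Every reward defines a policy $\pi_r\propto\pi_{\rm ref}\,e^{r/\beta}$ with the same loss, and
$$\mathrm{LLD}(\pi_r)=\log\mathbb E_{\pi_{\rm ref}}e^{r/\beta}-\frac{\mathbb E_{\pi_w}r}{\beta}\le\frac{\max r-\mathbb E_{\pi_w}r}{\beta}.\tag{1}$$

**Independent pairs.** If $\mathcal D=\pi_w\otimes\pi_\ell$, the reward $\log(\pi_w/\pi_\ell)$ attains $\mathcal L^*$ (Won et al., 2025, Corollary 3.2.1; Pan et al., 2025). In terms of the DID $q_{\pi/\pi'}\propto\pi/\pi'$, this is the power-law $q_{\pi_w/\pi_\ell}\propto q_{\pi^*/\pi_{\rm ref}}^{\beta}$.

**Selected pairs.** A dataset is *$k$-selected* if $k\ge2$ responses are drawn independently from a generator $\mu$, and a judge marks one draw as chosen and another as rejected. The judge may use any randomized rule.

The dataset is *ranked* if the judge takes the best and worst draws under a strict total order. In that case $\mathcal L^*=\log2\sum_y\mu(y)^k$. This vanishes in the *fine limit* $\max_y\mu(y)\to0$, which models generators that rarely repeat a response.

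**Reference policies.** The reference is *$(C,\gamma)$-covering*, with $C\ge1$ and $\gamma>0$, if
$$\pi_w(A)\le C\,\pi_{\rm ref}(A)^\gamma\quad\text{for all }A\subseteq\mathcal Y.$$
For $k$-selected data, $\pi_w$, $\pi_\ell$, $\mu$ and all their mixtures are $(k,1/k)$-covering. Indeed, each gives $A$ mass at least $\mu(A)^k$, while $\pi_w(A)\le k\mu(A)$.

## 3 Displacement under the DID power-law

### 3.1 Truncating the power-law

The exact DPO optimum can have arbitrarily large displacement, because a rare response with a large ratio $\pi_w/\pi_\ell$ can absorb most of its mass. Truncating the ratio removes this effect at little cost in loss.

**Theorem 3.1 (Displacement for Independent Pairs).** Let the pairs be independent and $0<\varepsilon<1$. The policy
$$\pi\propto\pi_{\rm ref}\,\min\{\pi_w/\pi_\ell,\ 1/\varepsilon\}^{1/\beta}$$
has loss at most $\mathcal L^*+\varepsilon$. Moreover:

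1. For every reference, $\mathrm{LLD}(\pi)\le\beta^{-1}\log(1+1/\varepsilon)$.
2. If $\pi_{\rm ref}=\pi_\ell$ and $\beta\le1$, then $\mathrm{LLD}(\pi)\le\beta^{-1}\log(1+1/\varepsilon)-\log(1/\varepsilon)$.

For each small $\varepsilon$, there is a two-response dataset on which $\mathrm{LLD}^*(\varepsilon)$ is within $O_\beta(\log\log(1/\varepsilon))$ of these bounds, for $\pi_{\rm ref}=\pi_w$ and $\pi_{\rm ref}=\pi_\ell$ respectively.

(Proof in Appendix C.1.) **The threshold $\beta\ge1$ in Theorem 4.1 of Won et al. therefore cannot be lowered**, even if the DPO optimum is replaced by the least displacing near-optimal policy.

### 3.2 Displacement and DID entropy

Won et al. hypothesize that less displacement goes with lower DID entropy. Along the truncation path, the relationship is reversed.

**Proposition 3.2 (Truncation Raises DID Entropy).** Let $\pi_{\rm ref}=\pi_w\ne\pi_\ell$ and $r_c=\min\{\log(\pi_w/\pi_\ell),c\}$. As $c$ decreases from the maximum of $\log(\pi_w/\pi_\ell)$ to its minimum, $\mathrm{LLD}(\pi_{r_c})$ strictly decreases and $H(q_{\pi_{r_c}/\pi_{\rm ref}})$ strictly increases.

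(Proof in Appendix C.2.)

## 4 Displacement under selected pairs

### 4.1 A lower bound for every policy

Selected data compare good responses with slightly better ones. Fitting these comparisons requires rewards to keep rising through the support of $\pi_w$, which moves mass away from typical chosen responses. Define
$$c_k=\frac{k!\,\eta(k)}{k^k},\qquad \Gamma_k(\varepsilon)=\Big(\frac{c_k}{\varepsilon}\Big)^{1/(k-1)}.$$
For example, $c_2=\zeta(2)/4\approx0.411$ and $c_5\approx0.0373$.

**Theorem 4.1 (Loss-Displacement Inequality).** Consider any $k$-selected dataset, with any judge and a $(C,\gamma)$-covering reference. For $0<\varepsilon<1$, every policy with $\mathcal L(\pi)\le\varepsilon$ satisfies
$$\mathrm{LLD}(\pi)\ \ge\ \frac{\Gamma_k(\varepsilon)-k-3}{\beta}-\frac1\gamma\log\frac{eC}{\varepsilon^2}.$$

(Proof in Appendix C.3.) The leading constant is attained by a simple family of policies.

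**Theorem 4.2 (Optimality of Best-of-$N$ Policies).** For a ranked $k$-selected dataset, let $u(y)=\mu\{y':y'\preceq y\}$. If $\max\mu$ is small enough in terms of $k$ and $\varepsilon$, then for every reference the policy
$$\pi(y)\propto\pi_{\rm ref}(y)\,u(y)^{k\Gamma_k(\varepsilon)/\beta}$$
satisfies $\mathcal L(\pi)\le\varepsilon$ and $\mathrm{LLD}(\pi)\le\Gamma_k(\varepsilon)/\beta$.

(Proof in Appendix C.4.) For $\pi_{\rm ref}=\mu$, this has the form of the best-of-$N$ density $Nu^{N-1}$, with $N=1+k\Gamma_k(\varepsilon)/\beta$. Taking the fine limit and then $\varepsilon\to0$, the two theorems give
$$\mathrm{LLD}^*(\varepsilon)=(1+o(1))\,\Gamma_k(\varepsilon)/\beta .$$

**Remark 1.** Take ranked data with $\pi_{\rm ref}=\pi_\ell$ and $\beta\ge1$. If the responses are re-paired independently, Won et al. show that the DPO optimum has negative displacement. With the original pairing and the same marginals, the displacement of every policy diverges as its loss tends to zero. **Their guarantee cannot be extended to best-versus-worst data for any $\beta$.**

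### 4.2 The full trade-off for two samples

For $k=2$ and small $\beta$, we can determine the trade-off at every loss level. Let $S_n$ be a sum of $n$ independent variables with density $\sigma'$, and let $a_n=\mathbb E\max(S_n,0)$. For $0<z<1$, define
$$\varepsilon(z)=(1-z)^2\sum_{n\ge1}z^{n-1}a_n,\qquad m(z)=\sum_{n\ge1}z^na_n\Big(\frac1n-1+z\Big).$$
Since $a_1=\log2$ and $a_n=O(\sqrt n)$, the function $\varepsilon(z)$ takes every value in $(0,\log2)$.

**Theorem 4.3 (Exact Small-$\beta$ Frontier).** Consider any 2-selected dataset with a $(C,\gamma)$-covering reference, and let $\beta\le1$. Every policy with $\mathcal L(\pi)\le\varepsilon(z)$ satisfies
$$\mathrm{LLD}(\pi)\ge\frac{m(z)}\beta-\frac z{1-z}-\frac1\gamma\log\frac{eC}\beta .$$
On ranked data, there are policies with $\mathrm{LLD}(\pi)\le m(z)/\beta$ whose loss tends to $\varepsilon(z)$ in the fine limit.

(Proof in Appendix C.5.)

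## 5 The worst case over all judges

A noisy judge has a higher optimal loss, but approaching it requires matching many preference probabilities at once. This might seem to demand more displacement than a ranking does. We show that it does not, starting with the range $\max r-\min r$ of the reward.

### 5.1 Bounded rewards suffice

**Theorem 5.1 (Dimension-Free Reward Range).** For every 2-selected dataset and every $R>0$, some reward of range at most $R$ satisfies
$$\mathcal L(r)-\mathcal L^*\le\frac{\zeta(2)}R .$$
On ranked data, every such reward has excess loss at least $\zeta(2)/(R+4)-o(1)$ in the fine limit. For $k$-selected data with any judge, the upper bound holds with $k(k-1)$ in place of $\zeta(2)$.

(Proof in Appendix C.6.) The bound does not depend on the number of responses or on the generator, and it does not assume a Bradley-Terry judge. The key fact is that a range constraint shrinks *every* gap between consecutive optimal rewards. Consequently, removing label noise can only make the constraint more costly.

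### 5.2 Rankings are extremal

By (1), Theorem 5.1 gives $\mathrm{LLD}^*(\varepsilon)\le\zeta(2)/(\beta\varepsilon)$ for $k=2$. Reward gaps among poor responses cause less displacement than gaps among good ones. Exploiting this gains a factor of four.

**Theorem 5.2 (Sharp Worst-Case Displacement).** For every 2-selected dataset, reference and $\beta>0$, and all $\varepsilon\le1/2$,
$$\beta\,\mathrm{LLD}^*(\varepsilon)\le\frac{\zeta(2)}{4\varepsilon}+O\big(\varepsilon^{-5/6}\log(1/\varepsilon)\big),$$
with an absolute implied constant.

(Proof in Appendix C.7.) This matches Theorem 4.1. **To leading order, a noiseless ranking forces the most displacement among all judges of two samples.**

**Remark 2.** Some sampling assumption is necessary. Let the pair be $(i,i-1)$ with $i$ uniform on $\{1,\dots,n\}$, and let the reference be uniform on $\{0,\dots,n\}$. Then $\mathcal L^*=0$. The margins $d_i=r(i)-r(i-1)$ satisfy $d_i\ge1-2\phi(d_i)$, and $r(n)-\mathbb E_{\pi_w}r=\frac1n\sum_i(i-1)d_i$. Hence (1) gives
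$$\mathrm{LLD}^*(\varepsilon)\ge(n-1)(\tfrac12-2\varepsilon)/\beta-\log(n+1),$$
which is unbounded in $n$ for each $\varepsilon<1/4$.

## 6 Conclusion

We determined how much likelihood displacement is needed to fit preference data. The cost is logarithmic under the independence assumption behind the DID power-law, and polynomial for best-versus-worst selection. For two samples, noiseless rankings are the worst case. Comparing the extremes of more samples lowers the exponent, whereas no change of optimizer can.

## 7 Reproducibility statement

This work is theoretical. Appendix C proves every result, and no proof relies on numerical computation.

## Appendix A: Limitations

Our results concern population quantities. They do not contradict the training curves of DPO-PG, since a model can raise the likelihood of a finite training set by memorizing it. The lower bounds of Section 4 need a covering reference, and their additive terms can matter at practical values of $\beta$ and $\varepsilon$. The upper bounds allow unrestricted policies. For $k\ge3$, we determine the sharp constant for ranked data, but only the order $1/(\beta\varepsilon)$ for the worst judge. That order is attained by a judge who ranks the first two draws and ignores the rest.

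## Appendix B: Related work

**Likelihood displacement.** The closest work is Won et al. (2025), who determine the sign of log-likelihood changes at the exact optimum for independent pairs. Pan et al. (2025) and Pukdee et al. (2026) study the same data model. Rafailov et al. (2024) observe that LLD is a KL-divergence, and hence nonnegative, when $\pi_{\rm ref}=\pi_w$. Azar et al. (2024) show that deterministic preferences send optimal rewards to infinity, and Fisch et al. (2025) exhibit empirical minimizers that nearly abandon the chosen responses. Pal et al. (2024) and Razin et al. (2025) analyze gradient mechanisms, while Pipano et al. (2026) modify the divergence to resist displacement. To our knowledge, the least displacement compatible with a given loss had not been determined.

**Bounded rewards and best-of-$N$.** Song et al. (2023) study bounded rewards under noiseless rankings, through a variational problem that includes our functional $Q_2$ below. They characterize the limiting reward distribution. Theorem 5.1 shows that the noiseless problem bounds the approximation error for every judge. Gui et al. (2024) show that best-of-$N$ nearly optimizes win rate against $\mathrm{KL}(\pi\Vert\pi_{\rm ref})$. Both quantities in our trade-off are different from theirs.

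**Techniques.** Truncating density ratios is standard (Ionides, 2008). So is replacing a tournament by the Bradley-Terry model with the same mean scores (Joe, 1988; Aldous and Kolesnik, 2018). Lemma C.4 uses the classical link between log-concave kernels and monotone Markov chains (Karlin, 1968; Daley, 1968).

## Appendix C: Derivations and proofs

We use the standard integrals
$$\int_0^\infty s^k\sigma'(s)\,ds=k\int_0^\infty s^{k-1}\sigma(-s)\,ds=k!\,\eta(k),\qquad\int_0^\infty\phi=\eta(2)=\frac{\zeta(2)}2 .$$

### C.1 Proof for independent pairs

Put $L=\pi_w/\pi_\ell$, $\Lambda=\log(1/\varepsilon)$ and $r=\min(\log L,\Lambda)$.

*Loss.* If $L(y_w)\le1/\varepsilon$, truncation does not lower the margin of the pair. Otherwise the pair has loss at most $e^{r(y_\ell)-\Lambda}\le\varepsilon L(y_\ell)$. Since $\mathbb E_{\pi_\ell}L=1$, the excess loss is at most $\varepsilon$.

*Displacement.* By Jensen's inequality,
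$$-\mathbb E_{\pi_w}r\le\log\mathbb E_{\pi_w}[1/L+\varepsilon]=\log(1+\varepsilon).$$
Together with $\max r\le\Lambda$ and (1), this gives item 1. For $\beta\le1$ we have $\mathbb E_{\pi_\ell}e^{r/\beta}\le e^{(1/\beta-1)\Lambda}\,\mathbb E_{\pi_\ell}L$, which gives item 2.

*Sharpness.* Take $\pi_w=(1/\Lambda,1-1/\Lambda)$ and $\pi_\ell=(\varepsilon,1-\varepsilon)$. For a reward with gap $d=r(1)-r(2)$, the loss is a constant plus
$$\tfrac{1-\varepsilon}\Lambda\,\phi(d)+\varepsilon\big(1-\tfrac1\Lambda\big)\phi(-d).$$
At $d=\Lambda$ this is at most $\varepsilon(\Lambda+2)$. Excess loss at most $\varepsilon$ therefore forces $\phi(d)=O(\varepsilon\Lambda^2)$, so $d\ge\Lambda-O(\log\Lambda)$. By the identity in (1),
$$\mathrm{LLD}(\pi_r)\ge\log\pi_{\rm ref}(1)+(1-1/\Lambda)\,d/\beta.$$
Substituting $\pi_{\rm ref}(1)=1/\Lambda$ or $\pi_{\rm ref}(1)=\varepsilon$ completes the proof. ∎

### C.2 Proof for DID entropy

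Let $A=\{\log L>c\}$, and let $q\propto e^{r_c/\beta}$ be the DID. Both quantities are continuous in $c$. Between consecutive values of $\log L$,
$$\frac{d}{dc}\mathrm{LLD}(\pi_{r_c})=\frac{\pi_{r_c}(A)-\pi_w(A)}\beta,\qquad\frac d{dc}H(q)=-\frac{q(A)\,(c-\mathbb E_qr_c)}{\beta^2}.$$
The reward equals $c$ on $A$ and is strictly smaller on its complement, and both sets are nonempty. The first derivative is therefore positive and the second negative. ∎

### C.3 Proof for the loss-displacement inequality

**Lemma C.1 (Capping).** Suppose the reference is $(C,\gamma)$-covering. For every policy $\pi$ and $0<\delta\le1$, there is a reward $\bar r\le0$ with
$$\mathcal L(\bar r)\le\mathcal L(\pi)+\delta,\qquad\mathbb E_{\pi_w}[-\bar r]\le\beta\,\mathrm{LLD}(\pi)+\frac\beta\gamma\log\frac{eC}\delta .$$

*Proof.* Let $r=\beta\log(\pi/\pi_{\rm ref})$. Markov's inequality gives $\pi_{\rm ref}(r>x)\le e^{-x/\beta}$, so $\pi_w(r>x)\le Ce^{-\gamma x/\beta}$. Set $b=(\beta/\gamma)\log(C/\delta)$ and $\bar r=\min(r-b,0)$.

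If $r(y_w)\le b$, capping does not lower the margin. The other case has probability at most $\delta$, and there the new margin is nonnegative, so its loss is at most $\log2$. Finally, $-\bar r=b-r+(r-b)_+$, and integrating the tail bound gives $\mathbb E_{\pi_w}(r-b)_+\le\beta\delta/\gamma$. ∎

For a distribution function $F$ with $F(0)=1$, write $\nabla_sF=F(\cdot+s)-F$ and define
$$M_k(F)=\int_{-\infty}^0F^k,\qquad Q_k(F)=\int_0^\infty\sigma'(s)\,\|\nabla_sF\|_k^k\,ds .$$
Let $X_1,\dots,X_k$ be independent with law $F$, and let $V=\max X_i-\min X_i$. Then
$$M_k(F)=\mathbb E[-\max X_i],\qquad Q_k(F)=\mathbb E\,\phi(V).\tag2$$
For the second identity, $(\nabla_sF(x))^k$ is the probability that all $X_i$ lie in $(x,x+s]$. Its integral over $x$ is $\mathbb E(s-V)_+$, and $\int_0^\infty\phi''(s)(s-V)_+\,ds=\phi(V)$.

**Lemma C.2 (Reduction to One Dimension).** Consider a $k$-selected dataset and a reward $r\le0$, and let $F$ be the law of $r$ under $\mu$. Then
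$$\mathbb E_{\pi_w}[-r]\ge M_k(F),\qquad\mathcal L(r)\ge Q_k(F)\ge c_k\,(M_k(F)+k+2)^{1-k}.$$

*Proof.* Whatever the judge does, the chosen reward is at most $\max X_i$ and the margin is at most $V$. By (2), this proves the first two inequalities.

Write $M=M_k(F)$. On $(-\infty,0)$, the functions $F(\cdot+s)$ and $F$ have $L^k$ norms $(M+s)^{1/k}$ and $M^{1/k}$. Minkowski's inequality and concavity give
$$\|\nabla_sF\|_k\ge(M+s)^{1/k}-M^{1/k}\ge\frac sk\,(M+s)^{1/k-1}.$$
Hence $Q_k(F)\ge c_k\,\mathbb E(M+Z)^{1-k}$, where $Z>0$ has density proportional to $s^k\sigma'(s)$. Its mean satisfies
$$\mathbb EZ=\frac{(k+1)\,\eta(k+1)}{\eta(k)}\le\frac{k+1}{1-2^{-k}}\le k+2.\tag3$$
Jensen's inequality completes the proof. ∎

*Proof of Theorem 4.1.* Apply Lemma C.1 with $\delta=\varepsilon^2$, and apply Lemma C.2 to $\bar r$. Since $\varepsilon\,\Gamma_k(\varepsilon)\le1$,
$$\mathbb E_{\pi_w}[-\bar r]+k+2\ge\Gamma_k(\varepsilon+\varepsilon^2)\ge(1-\varepsilon)\Gamma_k(\varepsilon)\ge\Gamma_k(\varepsilon)-1 .$$
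The second bound of Lemma C.1 now gives the theorem. ∎

The last bound of Lemma C.2 is convex in $M_k(F)$. Theorem 4.1 therefore also holds when loss and displacement are averaged over prompts with common $k,C,\gamma$.

### C.4 Proof for best-of-$N$ policies

**Lemma C.3 (Discretization).** Let $\rho:(0,1]\to(-\infty,0]$ be the quantile function of $F$. On ranked data, the reward $r=\rho\circ u$ satisfies $\beta\,\mathrm{LLD}(\pi_r)\le M_k(F)$, and $\mathcal L(r)\to Q_k(F)$ in the fine limit.

*Proof.* Generate each draw $Y_i$ from a uniform variable $U_i$ by the quantile transform, so that $U_i\le u(Y_i)\le U_i+\max\mu$. The chosen and rejected responses come from the largest and smallest $U_i$. The first claim follows from (1) and (2). The second follows by dominated convergence, since $\rho$ is continuous almost everywhere and each pair has loss at most $\log2$. ∎

*Proof of Theorem 4.2.* Take $\rho(u)=a\log u$ with $a=k\Gamma_k(\varepsilon)$, so that $M_k=a/k=\Gamma_k(\varepsilon)$. The range of $k$ standard exponential variables has distribution function $(1-e^{-x})^{k-1}$. Thus
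$$Q_k=\int_0^\infty\sigma(-s)(1-e^{-s/a})^{k-1}ds<a^{1-k}(k-1)!\,\eta(k)=\varepsilon .$$
The inequality is strict, so Lemma C.3 gives the result. ∎

### C.5 Proof for the exact frontier

Let $T$ be independent of the walk, with $P(T=n)=(1-z)z^n$ for $n\ge0$. Let $\bar S=\max_{0\le n\le T}S_n$. We use two classical facts about random walks with continuous, symmetric, integrable steps (Spitzer, 1956; Feller, 1971):

- *Wiener-Hopf factorization:* $S_T$ has the law of $\bar S-\bar S'$, where $\bar S'$ is an independent copy of $\bar S$.
- *The Kac-Spitzer formula:* $\mathbb E\max_{0\le j\le n}S_j=\sum_{j=1}^na_j/j$.

Let $F$ be the distribution function of $-\bar S$.

*Values.* The two facts and (2) give
$$M_2(F)=\mathbb E\bar S-\tfrac12\mathbb E|S_T|=\sum_{n\ge1}\frac{z^na_n}n-(1-z)\sum_{n\ge1}z^na_n=m(z).$$
A logistic variable $\xi$ satisfies $\mathbb E(x+\xi)_+=x_++\phi(|x|)$. Hence $\mathbb E\phi(|S_n|)=a_{n+1}-a_n$, and summing over $n$ gives $Q_2(F)=\mathbb E\phi(|S_T|)=\varepsilon(z)$.

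*Optimality.* Put $\lambda=(1-z)/z$. Conditioning on the first step gives
$$\mathbb EF(x+\xi)=(1+\lambda)F(x)\qquad(x<0).$$
Let $F+f$ be another distribution function that equals 1 at zero and has finite $M_2$. Then $f\in L^2$ vanishes on $[0,\infty)$, and
$$\int_0^\infty\sigma'(s)\langle\nabla_sF,\nabla_sf\rangle\,ds=\int f(x)\big(F(x)-\mathbb EF(x+\xi)\big)dx=-\lambda\int fF .$$
The cross terms therefore cancel when we expand $Q_2+\lambda M_2$:
$$(Q_2+\lambda M_2)(F+f)=\varepsilon(z)+\lambda m(z)+\int_0^\infty\sigma'(s)\|\nabla_sf\|_2^2\,ds+\lambda\|f\|_2^2 .$$

Now apply Lemma C.1 with $\delta=\beta$, and take $F+f$ to be the law of $\bar r$ under $\mu$. By Lemma C.2, $Q_2(F+f)\le\varepsilon(z)+\beta$. The last display then gives
$$\mathbb E_{\pi_w}[-\bar r]\ge M_2(F+f)\ge m(z)-\beta/\lambda.$$
With Lemma C.1, this is the lower bound of Theorem 4.3. Lemma C.3 applied to $F$ gives the matching policies. ∎

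### C.6 Proof for the reward range

**Reduction to a Bradley-Terry judge.** Let $k=2$. For $i\ne j$, write $\mathcal D(i,j)=2\mu_i\mu_jp_{ij}$, where $p_{ij}+p_{ji}=1$.

We may assume that $0<p_{ij}<1$. Otherwise, mix the judge with a fair coin and let the mixing weight tend to zero. The rewards constructed here and in Appendix C.7 have range bounded independently of the judge, so after centering they converge along a subsequence. The loss and $\pi_w$ are continuous in $p$, and $\mathcal L^*$ is upper semicontinuous. The bounds therefore pass to the limit.

Under this assumption, a minimizer $r^*$ exists. Since $\phi(-s)=\phi(s)+s$, replacing $p_{ij}$ by $\sigma(r_i^*-r_j^*)$ changes $\mathcal L$ by a linear function of $r$. Both losses are stationary at $r^*$, so that function is zero. The marginal $\pi_w=\mu-\nabla\mathcal L(0)$ is also unchanged. We make this replacement and merge responses of equal reward, so that $r_1^*<\dots<r_n^*$.

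**Gap coordinates.** Let $g_t=r_{t+1}-r_t$ be the gap at *cut* $t$, and let $d_{ij}=r_j-r_i$. Stars denote the values at $r^*$. Define
$$\Phi(g)=\sum_{i<j}2\mu_i\mu_j\phi(d_{ij}),\qquad\nu_t=\sum_{i\le t<j}2\mu_i\mu_j\sigma(-d_{ij}^*).$$
Thus $\nu_t$ is the probability of an upset across cut $t$. Up to a constant, $\mathcal L=\Phi(g)+\langle\nu,g\rangle$. Moreover,
$$\mathcal L(r)-\mathcal L^*=\sum_{i<j}2\mu_i\mu_j\kappa_{ij},\tag4$$
where $\kappa_{ij}=\mathrm{KL}\big(\mathrm{Ber}(\sigma(d_{ij}^*))\,\Vert\,\mathrm{Ber}(\sigma(d_{ij}))\big)$.

**Lemma C.4 (Every Gap Shrinks).** Fix any positive masses $\mu_i$ and any vector $b>0$. Let $g(\lambda)$ minimize $\Phi(g)+\langle b+\lambda\mathbf 1,g\rangle$ over $g\ge0$. Then every coordinate of $g(\lambda)$ is nonincreasing in $\lambda\ge0$.

*Proof.* All minimizers lie in the compact convex set $\{g\ge0:\langle b,g\rangle\le\Phi(0)\}$, on which $\Phi$ is strongly convex. Hence $g(\lambda)$ is unique and Lipschitz. It suffices to show that $x=-g'(\lambda)\ge0$ at each point of differentiability $\lambda>0$.

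If $g_t(\lambda)=0$, then $x_t=0$, because $g_t$ is at its minimum. If $g_t(\lambda)>0$, differentiating the stationarity condition gives $(Hx)_t=1$, where $H=\nabla^2\Phi(g(\lambda))$. In particular,
$$\textstyle\sum_tx_t=x^\top Hx\ge0.$$

Merge the responses joined by zero gaps. This gives groups $1,\dots,l$ with masses $\tilde\mu_i$ and rewards $\rho_1<\dots<\rho_l$, and we may assume $l\ge2$. Let $v\in\mathbb R^l$ have the corresponding coordinates of $x$ as its increments. Then $v_l\ge v_1$, and we must show that $v$ is nondecreasing.

The equations $(Hx)_t=1$ read
$$\sum_{i\le t<j}2\tilde\mu_i\tilde\mu_j\,\sigma'(\rho_j-\rho_i)\,(v_j-v_i)=1\qquad(1\le t<l).$$
Subtracting consecutive equations shows that $v_i=(Pv)_i$ for $1<i<l$, where $P$ is the stochastic matrix
$$P(i,j)\propto\tilde\mu_j\,\sigma'(\rho_j-\rho_i),\qquad 1\le j\le l.$$

The function $\sigma'$ is log-concave, since $(\log\sigma')''=-2\sigma'$. For $i'>i$, the ratio $P(i',j)/P(i,j)$ is therefore increasing in $j$. So the rows of $P$ are stochastically increasing, and $P$ maps nondecreasing vectors to nondecreasing vectors.

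Let $\tilde P$ be $P$ with the states $1$ and $l$ made absorbing. It has the same property, because $f_1\le(Pf)_i\le f_l$ for nondecreasing $f$. Choose a nondecreasing $f$ with $f_1=v_1$ and $f_l=v_l$. Absorption is certain and $\tilde Pv=v$, so $\tilde P^sf\to v$ as $s\to\infty$. Thus $v$ is nondecreasing. ∎

**Lemma C.5 (Compressing a Block).** Let $B$ be a set of consecutive responses with total mass $\bar\mu$, and let $R>0$. There are gaps $0\le g_t\le g_t^*$ inside $B$, with sum at most $R$, such that
$$\sum_{i<j\text{ in }B}2\mu_i\mu_j\kappa_{ij}\le\zeta(2)\,\bar\mu^2/R .$$

*Proof.* Define $\Phi$ and $\nu$ using only the pairs in $B$. For $0<\theta\le1$, minimize $\Phi(g)+\theta\langle\nu,g\rangle$ over $g\ge0$. Call the value $U(\theta)$ and the minimizer $g^\theta$. With the additional constraint $\sum g_t\le R$, call them $U_R(\theta)$ and $g^{\theta,R}$.

The Lagrange multiplier of this constraint plays the role of $\lambda$ in Lemma C.4. Hence $g^{\theta,R}\le g^\theta$ coordinatewise. The minimizers are unique, so the envelope theorem gives
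$$(U_R-U)'(\theta)=\langle\nu,\,g^{\theta,R}-g^\theta\rangle\le0.$$
Since $U\ge0$, letting $\theta\downarrow0$ yields
$$U_R(1)-U(1)\le\min\Big\{\Phi(g):g\ge0,\ \textstyle\sum_t g_t\le R\Big\}.$$
Now $g^1=g^*$, so the left side is the required sum for the gaps $g^{1,R}\le g^*$.

To bound the right side, partition $[0,\bar\mu]$ into consecutive intervals of lengths $\mu_i$. Let $r_i$ be $R/\bar\mu$ times the midpoint of interval $i$. Jensen's inequality on each pair of intervals gives
$$\Phi\le2\iint_{0<v<u<\bar\mu}\phi\big(R(u-v)/\bar\mu\big)\,dv\,du\le\frac{2\bar\mu^2}R\int_0^\infty\phi=\frac{\zeta(2)\bar\mu^2}R.\qquad∎$$

*Proof of Theorem 5.1.* For $k=2$, apply Lemma C.5 to all responses and use (4).

For sharpness, let $r\le0$ have range at most $R$ and law $F$. The function $\nabla_sF$ has integral $s$ and is supported on an interval of length $R+s$. Cauchy-Schwarz, Jensen's inequality and (3) give
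$$\mathcal L(r)\ge Q_2(F)\ge\int_0^\infty\frac{s^2\sigma'(s)}{R+s}\,ds\ge\frac{\zeta(2)}{R+4},$$
while $\mathcal L^*\to0$ for ranked data in the fine limit.

For general $k$, associate to any reward the functions
$$\alpha_-(x)=\sum_{r_i<x}\mu_ie^{r_i-x},\qquad\alpha_+(x)=\sum_{r_j>x}\mu_je^{x-r_j}.$$
Each integrates to one, so Cauchy-Schwarz gives
$$\int\sqrt{\alpha_-\alpha_+}\le1.\tag5$$

Let $E(R)$ be the least loss among rewards of range at most $R$. It is convex and decreases to $\mathcal L^*$. If $E'(R)=-\lambda<0$, a minimizer $r$ has range exactly $R$ and also minimizes $\mathcal L+\lambda\cdot\mathrm{range}$.

Take $x$ strictly between two consecutive values of $r$, and lower all rewards above $x$ at unit speed. The range falls at unit speed, so the loss must rise at rate at least $\lambda$. Since $\mathcal D(j,i)\le k(k-1)\mu_i\mu_j$ and $\sigma(s)\le e^s$,
$$\lambda\le\sum_{r_i<x<r_j}\mathcal D(j,i)\,\sigma(r_i-r_j)\le k(k-1)\,\alpha_-(x)\alpha_+(x).$$
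By (5), $-E'(R)\le k(k-1)/R^2$. Integrating from $R$ to infinity completes the proof. ∎

### C.7 Proof for the worst-case displacement

By Theorem 5.1, we may assume that $\varepsilon$ is smaller than an absolute constant. Use the reduction and notation of Appendix C.6, and let $u_t=\mu_1+\dots+\mu_t$.

The chosen response lies below cut $t$ if both draws do, or if there is an upset across that cut. For nonnegative gaps, (1) therefore gives
$$\beta\,\mathrm{LLD}(\pi_r)\le\sum_tg_t\,(u_t^2+\nu_t),\qquad u_t^2+\nu_t\le1.\tag6$$
We also have
$$\sum_tg_t^*\nu_t\le1,\qquad\sum_tg_t^*\sqrt{\nu_t}\le\sqrt2.\tag7$$
The first sum equals $\sum_{i<j}2\mu_i\mu_jd_{ij}^*\sigma(-d_{ij}^*)$, and $s\,\sigma(-s)\le1$. The second bound follows from (5) for $r^*$, since $\nu_t\le2\alpha_-\alpha_+$ on $(r_t^*,r_{t+1}^*)$.

**Construction.** Set
$$J=\lceil\varepsilon^{-1/6}\rceil,\qquad\tau=\varepsilon^{3/2},\qquad h=2\log(1/\varepsilon),$$
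$$\varepsilon'=\varepsilon-2e^{-h}-2J(2J+1)h\tau=\varepsilon-O\big(\varepsilon^{7/6}\log(1/\varepsilon)\big).$$
Call cut $t$ *thin* if $\nu_t\le\tau$. For each $a=1,\dots,J$, mark the first and last thin cuts with $u_t\in((a-1)/J,\,a/J]$, if there are any. If these two cuts differ, the responses between them form a block $B_a$ of mass at most $1/J$. Define the gaps as follows:

- At each of the at most $2J$ marked cuts, set $g_t=h$.
- Inside $B_a$, use Lemma C.5 with $R_a=\dfrac{\zeta(2)(J+1)}{2Ja\,\varepsilon'}$.
- At all remaining cuts, keep $g_t=g_t^*$. None of these cuts is thin.

**Loss.** A pair that is not separated by a marked cut either lies in one block or keeps its original margin. The total contribution of such pairs to (4) is at most
$$\sum_{a=1}^J\frac{\zeta(2)}{J^2R_a}=\varepsilon'.$$

A pair separated by a marked cut has $h\le d_{ij}\le d_{ij}^*+2Jh$. We bound the KL-divergence by the cross-entropy and use $(d-h)_+e^{-d}\le e^{-h}$:
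$$\kappa_{ij}\le\phi(d_{ij})+\sigma(-d_{ij}^*)\,d_{ij}\le2e^{-h}+(2J+1)\,h\,\sigma(-d_{ij}^*).$$
Every marked cut is thin, so these pairs contribute at most $2e^{-h}+(2J+1)h\cdot2J\tau$. The total excess loss is at most $\varepsilon$.

**Displacement.** In (6), the marked cuts contribute at most $2Jh$. By (7), the unchanged cuts contribute at most $\sqrt{2/\tau}$. Inside $B_a$ we have $u_t\le a/J$ and $g_t\le g_t^*$, so by (7) the blocks contribute at most
$$1+\sum_{a=1}^JR_a\frac{a^2}{J^2}=1+\frac{\zeta(2)}{4\varepsilon'}\Big(1+\frac1J\Big)^2 .$$
Adding the three contributions gives
$$\beta\,\mathrm{LLD}(\pi_r)\le\frac{\zeta(2)}{4\varepsilon}+O\big(\varepsilon^{-5/6}\log(1/\varepsilon)\big).\qquad∎$$
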